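\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\FS}{\mathrm{FS}}
\newcommand{\FSLD}{\mathrm{FSLD}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\Rm}{R_{\max}}

\begin{document}

\title{A $D$-entry LZ78 with a sequential quantizer asymptotically comes within a factor $1/(1-\alpha)$ of every $D^{\alpha}$-state code under an additive distortion measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
LZ78 with a dictionary of $D$ entries and least-recently-used deletion achieves the finite-state compressibility of every individual sequence as $D$ grows. Ziv extended this to a distortion constraint on blocks of $L$ letters, using $\log D=L^3$ and a quantizer that buffers at least $D\log D$ letters.

Here that quantizer is replaced by a deterministic one with a delay below $L+(\log D)^2$ letters and a running time per letter that is quasi-polynomial in $D$ and polynomial in $L$. Fix $\alpha<1$. On every sequence of at least $D$ letters, the compression ratio is within a factor $1/(1-\alpha)+o(1)$, and an additive $O(1/\log D)$, of the best code with $D^\alpha$ states. That code may choose its reproduction after seeing the whole sequence. This holds for every $L$ if the distortion measure is additive, and for $L=o(\log D)$ otherwise. In particular, the conclusion of Ziv's theorem holds whenever $L\to\infty$ and $L=o(\log D)$.

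Matching converses are proved for LZ78-type codes with entries of at most $(\log D)^2$ letters and any quantizer, parsing and deletion rule. For fixed $0<\alpha<1$, $L=o(\log D)$, and any distortion constraint whose worst-case rate $\Rm$ is bounded away from zero, their minimax redundancy against $D^\alpha$ states is $\alpha\Rm+o(1)$, and the new scheme attains it. Even at zero distortion, such codes need $L=o(\log D)$ to compete with $L$-block codes uniformly over all sequences.
\end{abstract}

\section{Introduction and Summary of Results}

Let $x_1^n=x_1,\ldots,x_n$ be a sequence over an alphabet $\bA$ of $A\ge2$ letters, and let $\bx$ be an infinite such sequence. Logarithms are to base 2. A compression ratio is a number of bits divided by $n\log A$; for $\bx$ it is the upper limit as $n\to\infty$. The dictionary size is $D$, and
\[
\ell=\lfloor(\log D)^2\rfloor .
\]
All constants depend only on $A$, and on the parameter $\eta$ where it appears. Throughout, $D$ exceeds such a constant.

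A \emph{criterion} consists of a block length $L$, a function $d$ on $\bA^L\times\bA^L$ and a level $d_{\max}$. A vector $v$ \emph{covers} $u$ if $d(u;v)\le Ld_{\max}$, and every $u$ is assumed to be covered by some $v$. For $n$ a multiple of $L$, a reproduction $y_1^n$ is \emph{admissible} if each of its $n/L$ blocks covers the corresponding block of $x_1^n$. The criterion is \emph{additive} if $d(u;v)=\sum_i d_0(u_i;v_i)$. The \emph{lossless} criterion is the additive one with $L=1$ in which a letter covers only itself.

An \emph{$s$-state code} is a finite directed multigraph on at most $s$ vertices, each edge of which carries a letter and a possibly empty binary word. For each $n$, the first vertex, the last vertex and the concatenated binary output of an $n$-edge walk must determine the letters that it spells. Let $R_s(x_1^n)$ be the least compression ratio over all $s$-state codes and all their walks that spell an admissible reproduction.

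This class contains every $s$-state information-lossless (IL) encoder of \cite{ZL}, preceded by an arbitrary quantizer. Thus it contains the cascades of \cite{M24}. In the lossless case $R_s\le\FS_s$, where $\FS_s$ is the least ratio of an $s$-state IL encoder.

Unrestricted LZ78 achieves $\lim_s\FS_s(\bx)$ \cite{ZL}, and so does sliding-window LZ77 \cite{Sh}. Ziv \cite{Z} showed the same for LZ78(LRU), the version with $D$ entries and least-recently-used deletion, as $D\to\infty$. His main theorem adds distortion. It quantizes a buffer of at least $D\log D$ letters greedily and takes $\log D=L^3$. No rate is stated there, and the error terms of the argument are of order $1/L=(\log D)^{-1/3}$.

Yang and Kieffer \cite{YK} and Merhav \cite{M24} search a distortion ball for the reproduction with the shortest LZ code. With $D$ phrases, this takes a delay of at least $D$ letters and an exponential search. A random-coding alternative is also given in \cite{M24}. The phrase-counting bounds of \cite{ZL,Z,M24} lose $2\log s$ bits per phrase, and so give nothing for $s\ge\sqrt D$. The same term appears in \cite{M26}. Sequential lossy schemes are known for stochastic sources \cite{ZW} and, with randomization, for individual sequences against a finite class of fixed-rate schemes \cite{WM}.

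Below, a quantizer with delay less than $L+\ell$ is placed in front of LZ78(LRU), whose decoder is unchanged. Let $\rho$ be the resulting compression ratio.
\begin{itemize}
\item Theorem 1 shows that the loss against $R_s$ is $\log s+O(\log\log D)$ bits per phrase for additive criteria. Other criteria with $L\le\log D$ cost a further $O(L)$. Corollary 1 deduces the conclusion of Ziv's theorem for any $L\to\infty$ with $L=o(\log D)$.
\item Theorem 2 finds the worst case of $\rho-R_s$ with its exact constant, and shows that no LZ78-type code does better. It applies in particular when $s=D^\alpha$ with $0<\alpha<1$ fixed, $L=o(\log D)$, and the worst-case rate is bounded away from zero.
\item Theorem 3 shows that such codes need $L=o(\log D)$ to compete uniformly with $L$-block codes.
\end{itemize}
The converses concern the incremental codes defined before Lemma 5, and not all compressors. Sharpness is not claimed for bounded $s$, where the lossless argument of \cite{Z} has a smaller error term.

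The first step is a lower bound for an arbitrary parsing. As in Lemma 1 of \cite{Z}, phrases are permuted. Here they need only share their first state, by the last-exit argument of \cite{AB}. For Markov probability assignments, Ziv's inequality \cite[Sec.~13.5]{CT} has a similar form.

\begin{lemma}
Let a walk of an $s$-state code have $n$ edges and output $t$ bits. Cut it into $m$ nonempty pieces, and suppose that no word is spelled by more than $J$ of them. Then
\[
t\ge m\log\frac{m^2}{2e^2sJn}.
\]
\end{lemma}

\begin{IEEEproof}
Regard the pieces as distinguishable arcs. They form a trail from a vertex $z_0$ to a vertex $z_1$. Let $m_z$ arcs leave $z$. At each $z$ with $m_z\ge1$, keep the arc that was used last in the last place, and order the others arbitrarily. Start at $z_0$ and always leave by the first unused arc.

By the balance of degrees, this process stops at $z_1$, with no unused arc leaving $z_1$. The unused arcs then have equal in-degree and out-degree at every vertex. If some vertex had an unused outgoing arc, its last arc would be unused, so the head of that arc would also have an unused outgoing arc. But following last arcs leads to $z_1$. Hence all arcs are used.

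The number of trails so obtained is
\[
\prod_z(m_z-1)!\ \ge\ 2^{-m}\prod_z m_z!\ \ge\ \frac{m!}{(2s)^m}\ \ge\ \Bigl(\frac m{2es}\Bigr)^m .
\]
Each is an $n$-edge walk from $z_0$ to $z_1$ with $t$ output bits, so together they spell at most $2^t$ words. A given word is spelled by at most $\binom{n-1}{m-1}J^m\le(enJ/m)^m$ of the trails. Comparing these counts proves the lemma.
\end{IEEEproof}

In LZ78(LRU) the dictionary is a list of at most $D$ words, initially empty. Each phrase is the longest entry that matches the input (or the empty word), followed by one letter. The final phrase may lack that letter. A phrase costs $\lceil\log(D+1)\rceil+\lceil\log A\rceil$ bits.

A new phrase of length at most $\ell$ is put at the head of the list, and longer phrases are not inserted. Any entries that are prefixes of the phrase may also be moved to the head. Entries beyond place $D$ are then dropped. This covers the versions that refresh nothing, the matched entry only, or all its prefixes. Theorem 1 below also holds if the longer phrases are inserted.

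\begin{lemma}
Non-final phrases of length at most $\ell$ that lie in one interval of $D$ letters are distinct.
\end{lemma}

\begin{IEEEproof}
A phrase of length $j$ brings at most $j$ words to the head. Between the starts of two phrases of the interval, fewer than $D$ letters are read. So the earlier phrase is still an entry when the later one begins. The later one is not an entry at that time, since the match was longest.
\end{IEEEproof}

To describe the quantizer, assume that the criterion is additive or that $L\le\log D$. Divide the positions into \emph{frames} of $L\lceil\ell/L\rceil$ letters and, separately, into \emph{epochs} of $D$ letters. The last frame and the last epoch may be shorter. A \emph{cell} is the intersection of a frame and an epoch. An interval is \emph{short} if it has at most $\ell$ positions and lies in one cell.

The block boundaries cut a short interval $I$ into complete blocks and at most two incomplete ones. Two words of length $|I|$ are \emph{equivalent on $I$} if
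\begin{itemize}
\item both, or neither, cover the source on all the complete blocks; and
\item on each incomplete block they have the same distortion from the source (additive case), or the same letters (general case).
\end{itemize}
An admissible reproduction stays admissible when its part on $I$ is replaced by an equivalent word. An additive distortion depends only on the joint type. So the number of classes on $I$ is at most
\[
\Gamma=2(\ell+1)^{2A^2}\quad\text{or}\quad\Gamma=2A^{2L}
\]
in the two cases, respectively.

Let $\mathcal U$ be the family of all classes that can occur, for any source and any short interval. The partition on $I$ is determined by $|I|$, the source letters on $I$, and the offset of the first block start in $I$, if there is one. Hence $|\mathcal U|\le2^r$, where
\[
r=\lceil\log(\ell(\ell+1)A^\ell\Gamma)\rceil=O(\ell).
\]
Let $V$ be the set of nonempty words of length at most $\ell$, and put $T=\ell^3$ and $\Theta=2rT\ell\Gamma$.

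The quantizer maintains a codebook $W\subseteq V$, whose value at position $i$ is $W_i$. A class is \emph{open} if it contains no word of $W$. A word $v$ is \emph{missed at $i$} if the interval of length $|v|$ starting at $i$ is short and the class of $v$ on it is disjoint from $W_i$. For a function $f$ on $V$, write $f(C)=\sum_{v\in C}f(v)$. Ties are broken by a fixed rule.

\begin{enumerate}
\item At the start of each epoch set $W=\emptyset$, $w(v)=1/|V|$ for all $v\in V$, and $\phi(C)=1$ for all $C\in\mathcal U$. Divide the epoch into batches of $T$ positions, the last possibly shorter.
\item After each batch, let $\mu(v)$ be the number of its positions at which $v$ was missed, and put $h(v)=w(v)\mu(v)/\Theta$. Replace $w(v)$ by $w(v)+h(v)$, and $\phi(C)$ by $\phi(C)(1+rh(C))$.
\item Then add to $W$ one word $v$ that maximizes the sum of $\phi(C)$ over the open classes containing $v$.
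\item A \emph{segment} is a short interval, starting at some $i$, that carries a word of $W_i$ (or the empty word) followed by one letter. For each frame, choose an admissible reproduction that splits into the fewest segments.
\item Feed these reproductions to LZ78(LRU).
\end{enumerate}

Step 3 is a weighted form of the greedy rule of \cite{Z}. The weights $w$ and the potential $\phi$ are adapted from the online set cover algorithm of Alon, Awerbuch, Azar, Buchbinder and Naor \cite{AAABN}. Their update is slowed down here so that $W$ stays much smaller than $D$.

Step 4 is feasible because single letters are segments. It needs the source only up to the end of the current frame, so the delay is less than $L+\ell$. It can be done exhaustively if $L\le\log D$, and otherwise by dynamic programming over the position and the joint type in the current block. All weights are rationals whose length is polynomial in $D$. Apart from evaluating the criterion, the work per letter is therefore polynomial in $D$, $L$ and $A^\ell$.

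\begin{lemma}
In each epoch, every word is missed at no more than $\Lambda=\Theta\log(4|V|)=O(\ell^6\Gamma)$ positions.
\end{lemma}

\begin{IEEEproof}
By induction on the batches, we show that
\begin{equation}\label{inv}
\sum_{C\text{ open}}\phi(C)\le2^r,\qquad \phi(C)\ge2^{r(w(C)-1)}
\end{equation}
for all $C\in\mathcal U$. Both bounds hold initially. If they hold before a batch, then every open class has $w(C)\le2$. The batch involves at most $T\ell$ short intervals, each with at most $\Gamma$ classes. Thus
\[
\sum_v h(v)\le 2T\ell\Gamma/\Theta=1/r .
\]
Since $1+a\ge2^a$ on $[0,1]$, Step 2 preserves the second bound in \eqref{inv}.

The maximum in Step 3 is at least the sum over $v$ weighted by $rh(v)$, as these weights total at most one. So, in terms of the old values of $\phi$, the new sum over open classes is at most
\[
\sum_{C\text{ open}}\phi(C)(1+rh(C))(1-rh(C)).
\]
This preserves the first bound.

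A weight $w(v)$ grows only if $v$ lies in an open class, and then by a factor $1+\mu(v)/\Theta\le2$. Hence $w(v)\le4$ always. After batches containing $k$ misses of $v$ in all, $w(v)\ge2^{k/\Theta}/|V|$. Therefore $k\le\Lambda$.
\end{IEEEproof}

Now let $y^*$ be any admissible reproduction of $x_1^n$. Parse each cell from left to right, as follows. From position $i$, take the shortest short interval whose word in $y^*$ is missed at $i$, and call it a \emph{missed interval}. If there is none, take the longest short interval starting at $i$.

\begin{lemma}
If $y^*$ has $m$ missed intervals, the number $c$ of phrases produced in Step 5 satisfies
\[
c\le m+4\lceil n/D\rceil D/\ell .
\]
\end{lemma}

\begin{IEEEproof}
A parsed interval that is not missed has length $\ell$ or ends a cell. An epoch has at most $2D/\ell+2\le3D/\ell$ of these.

Take any parsed interval, starting at $i$, and drop its last letter. What remains is empty or is not missed at $i$, so in the latter case it can be replaced by an equivalent word of $W_i$. Doing this for every interval gives an admissible reproduction in which each parsed interval is a segment. Hence Step 4 uses at most $m+3\lceil n/D\rceil D/\ell$ segments.

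At most that many phrases contain the last letter of a segment. Every other phrase lies inside one segment and is a substring of a codebook word. An epoch uses at most $D/T$ codebook words, which have at most $\ell^2D/T=D/\ell$ nonempty substrings. By Lemma 2, it contains at most $D/\ell$ such phrases.
\end{IEEEproof}

The last step resembles the phase argument of Sleator and Tarjan \cite{ST}. It shows that the codebook need not be sent to the decoder.

\begin{theorem}
Let the criterion be additive, or let $L\le\log D$. For every $s\ge1$, every multiple $n\ge D$ of $L$, and every $x_1^n$, the reproduction is admissible and
\[
\Bigl(1-\frac{\log s+\lambda}{\log D}\Bigr)\rho(x_1^n)\le R_s(x_1^n)+O\Bigl(\frac1{\log D}\Bigr).
\]
Here $\lambda=O(\log\log D)$ for additive criteria, uniformly in $L$, and $\lambda=O(L+\log\log D)$ otherwise.
\end{theorem}

\begin{IEEEproof}
Let $y^*$ be spelled by an optimal walk, with $t$ output bits. Consider an epoch in which it outputs $t'$ bits and has $m'$ missed intervals. Cut its part in the epoch at the ends of the missed intervals, and discard what follows the last cut.

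Each piece ends with a missed word, and a given word has at most $\ell$ suffixes in $V$. By Lemma 3, no word is spelled by more than $\ell\Lambda$ pieces. Put
\[
b=\log D-\log s-\log(2e^2\Lambda\ell^3).
\]
If $m'\ge D/\ell$, then Lemma 1 gives $t'\ge m'b$. So in every case
\[
m'b\le t'+(D/\ell)\log D .
\]
Define
\begin{align*}
\lambda&=\log(2e^2\Lambda\ell^3)+\log A+2\\
&\le\log\Gamma+18\log\log D+O(1).
\end{align*}
We may assume that $\log s+\lambda<\log D$, so that $b>0$. Summing over the epochs, and using Lemma 4 and $\lceil n/D\rceil\le2n/D$, gives
\begin{equation}\label{cb}
cb\le t+10\,n(\log D)/\ell .
\end{equation}
A phrase costs at most $\log D+\log A+2$ bits. The product of this number and $1-(\log s+\lambda)/\log D$ is at most $b$. Dividing \eqref{cb} by $n\log A$ completes the proof.
\end{IEEEproof}

In the lossless case the quantizer is the identity, and Theorem 1 is a statement about LZ78(LRU) alone. Applied to the reproduction with $s=1$, it shows that $\rho=O(1)$ for any criterion. Consequently,
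\begin{equation}\label{add}
\rho(\bx)\le R_s(\bx)+O\Bigl(\frac{\log s+\lambda}{\log D}\Bigr).
\end{equation}
The proof also works for any $\ell$ between $\log D$ and $(\log D)^2$, with last term $O((\log D)/\ell)$. Thus the time is polynomial in $D$ and $L$ if a fixed additive error is allowed.

Next consider the benchmark of \cite{Z}, where $d$ is given for vectors of every length. A $\sigma$-state encoder for $L$-vectors emits one binary word per block. This word, together with the states before and after the block, determines a vector that covers the block. Let $\FSLD_\sigma(\bx|L)$ be the upper limit in $n$ of the least ratio of such encoders, and let
\[
\FSLD(\bx;d_{\max})=\lim_{\sigma\to\infty}\limsup_{L\to\infty}\FSLD_\sigma(\bx|L).
\]

\begin{corollary}
For $L\le\log D$, every $\sigma$ and every $\bx$,
\begin{multline*}
\rho(\bx)\le\FSLD_\sigma(\bx|L)\\
+O\Bigl(\frac{L+\log\log D}{\log D}+\frac{\log(2\sigma L)}{L}\Bigr).
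\end{multline*}
Hence $\limsup_{D\to\infty}\rho(\bx)\le\FSLD(\bx;d_{\max})$ whenever $L\to\infty$ and $L=o(\log D)$.
\end{corollary}

\begin{IEEEproof}
Given such an encoder, let $j(v)$ be the least length of a binary word that yields $v$ for some pair of states, or $\infty$ if there is none. If $j(v)\le L\lceil\log A\rceil$, describe $v$ by a flag, the two states, $j(v)$ and the word. Otherwise use a flag and the letters of $v$. This is a prefix code with lengths at most $j(v)+O(\log(2\sigma L))$. It is an IL encoder with at most $A^L$ states. Apply \eqref{add} with $s=A^L$.
\end{IEEEproof}

For the converses, call a code \emph{incremental} if it parses an admissible reproduction subject to three rules.
\begin{itemize}
\item Each phrase is a current dictionary entry (or the empty word) followed by at most one letter, and costs at least $\log D$ bits.
\item The dictionary is initially empty, and only the phrase just completed may be inserted.
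\item At all times the entries have at most $D\ell$ distinct nonempty prefixes in total.
\end{itemize}
The reproduction, the parsing and the deletions may all depend on the entire source sequence. The last rule holds for $D$ entries of length at most $\ell$, and so for the scheme above. It also holds for any prefix-closed dictionary of $D$ entries.

A word \emph{fits} on an interval $I$ if, when placed on $I$, it covers the source on every block contained in $I$. The next lemma rests on the fact that the set of LZ78 phrases is a tree with a short description, as in Seroussi's universal types \cite{Se}.

\begin{lemma}
Let $\bx$ be a random sequence whose parts on intervals separated by gaps of at least $\Delta$ letters are mutually independent. Let $q\ge1$ be an integer. Suppose that certain intervals, called \emph{long}, have at least $\Delta/q$ letters each and carry numbers $g(I)\ge0$ such that
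\[
\Pr\{v\text{ fits on }I\}\le\frac{2^{-g(I)}}{D\ell^3}\quad\text{for all }v\in\bA^{|I|}.
\]
Then there are a realization of $\bx$ and infinitely many $n$ for which every incremental code satisfies
\[
\sum g(I)=O\bigl(q(c+n/\ell)\bigr).
\]
Here $c$ is its number of phrases, and the sum is over the long intervals that are phrases.
\end{lemma}

\begin{IEEEproof}
Divide the positions into \emph{stretches} of $N=D\ell^2$ letters. A \emph{configuration} for a stretch consists of
\begin{itemize}
\item a prefix-closed set $\mathcal T$ of at most $2N$ nonempty words;
\item a family of long intervals that start in the stretch and are separated by gaps of at least $\Delta$ letters; and
\item for each of these intervals, a word of $\mathcal T$ of the same length.
\end{itemize}
It is \emph{realized} if all these words fit. Its \emph{score} is
\[
\sum g(I)-(A+1)(|\mathcal T|+1)-3N/\ell .
\]

Fix $\mathcal T$. Each position starts either no interval, or one that is specified by a word of $\mathcal T$. By independence, the sum of $2^{\sum g(I)}\Pr\{\text{realized}\}$ over the configurations with this $\mathcal T$ is at most
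\[
\bigl(1+2N/(D\ell^3)\bigr)^N=(1+2/\ell)^N\le2^{3N/\ell}.
\]
There are at most $2^{A(u+1)}$ sets $\mathcal T$ with $u$ words, since the children of each tree node can be listed in $A$ bits. So the expected sum of $2^{\text{score}}$ over the realized configurations is at most $\sum_{u\ge0}2^{-(u+1)}=1$.

Let $\Xi_i$ be the positive part of the largest realized score in stretch $i$. Then $E\,\Xi_i\le1$. By Fatou's lemma, some realization has $\sum_{i\le k}\Xi_i\le2k$ for infinitely many $k$. For such $k$, let $n$ be the largest multiple of $L$ not exceeding $kN$.

Suppose that $c_i$ phrases start in stretch $i$. Their prefixes form a set $\mathcal T$ with $|\mathcal T|\le D\ell+c_i\le2N$, because each phrase adds at most one word to the prefixes of the initial entries and of the earlier phrases of the stretch. Split the long phrases among them into $q+1$ families by taking every $(q+1)$-th one. Within a family the gaps are at least $\Delta$, so each family gives a realized configuration. The stretch therefore contributes at most
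\[
(q+1)\bigl[\Xi_i+(A+1)(c_i+N/\ell+1)+3N/\ell\bigr]
\]
to $\sum g(I)$. Sum over $i\le k$.
\end{IEEEproof}

The competing encoders will use the following case of Duda's asymmetric numeral systems \cite{Du}.

\begin{lemma}
For $P\ge2$ and $Z\ge1$, some $Z$-state IL encoder encodes any $k$ symbols from a $P$-ary alphabet in at most $k(\log P+2/Z)+1$ bits.
\end{lemma}

\begin{IEEEproof}
The state is an integer $z\in[Z,2Z)$. On input $a\in\{0,\ldots,P-1\}$, replace $z$ by $Pz+a\in[PZ,2PZ)$. Then, while $z\ge2Z$, output the lowest bit of $z$ and delete it. The step is inverted by restoring bits until $z\ge PZ$, so the encoder is IL. A symbol raises $\log z$ by at most $\log P+\log(1+1/Z)$, and an output bit lowers it by at least one.
\end{IEEEproof}

Define $\tau$ and the \emph{worst-case rate} $\Rm$ of the criterion by
\[
\frac1\tau=\min_p\max_v\,p\{u:v\text{ covers }u\},\qquad \Rm=\frac{\log\tau}{L\log A},
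\]
where $p$ ranges over the distributions on $\bA^L$. In the lossless case $\Rm=1$. For binary Hamming distortion with $d_{\max}<1/2$, $\Rm$ tends to $1-H(d_{\max})$ as $L\to\infty$, where $H$ is the binary entropy function. Put
\[
\alpha=\frac{\log s}{\log D},\qquad \delta=\frac L{\log D}+\sqrt{\frac{\log\log D}{\log D}},
\]
except that $\delta=(\log\log D)/\log D$ in the lossless case.

\begin{theorem}
For each $\eta>0$ there is a constant $C$ such that the following hold whenever $\Rm\ge\eta$ and $C\delta\le\alpha\le1-\eta$.

(a) Every $\bx$ satisfies $\rho(\bx)\le R_s(\bx)+\alpha\Rm+O(\delta)$.

(b) There is an $\bx$ with $R_s(\bx)\le(1-\alpha)\Rm+O(\delta)$ on which every incremental code has compression ratio at least $\Rm-O(\delta)$.

In the lossless case both parts also hold with $\FS_s$ in place of $R_s$.
\end{theorem}

\begin{IEEEproof}
Let $M$ be the least multiple of $L$ that is at least $\sqrt{\log D\log\log D}$, except that $M=1$ in the lossless case. Then $(M+\log\log D)/\log D=O(\delta)$. Put
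\[
\gamma=(M/L)\log\tau=\Rm M\log A\ge\eta .
\]
Covering of $M$-vectors is understood block by block. Let $\pi$ be the product of $M/L$ copies of the minimizing $p$. Any $M$-vector covers a set of $\pi$-probability at most $2^{-\gamma}$.

By the minimax theorem, applied to each block, some random $M$-vector covers every given $M$-vector with probability at least $2^{-\gamma}$. Among $\lfloor2^\gamma M\ln A\rfloor+1$ independent draws, the expected number of vectors left uncovered is below one (cf.\ \cite{Lo}). So there is a map $Q$ on $\bA^M$, with $P\le A^M$ values, such that $Q(u)$ covers $u$ and
\[
2^\gamma\le P\le2^\gamma(1+M\ln A).
\]
In the lossless case $P=2^\gamma=A$. In all cases,
\begin{equation}\label{gap}
0\le\log P-\gamma=O(\delta M).
\end{equation}

\emph{Part (a).} Quantize by $Q$, and encode the result by Lemma 6 with $Z=\lceil\log D\rceil$. This is a code with at most $A^MZ$ states. By \eqref{gap} its ratio is at most $\Rm+O(\delta)$. Then \eqref{add} gives $\rho(\bx)\le\Rm+O(\delta)$. Theorem 1 gives
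\[
\rho(\bx)\le R_s(\bx)+(\alpha+O(\delta))\rho(\bx)+O(1/\log D),
\]
and (a) follows. The version with $\FS_s$ follows from $R_s\le\FS_s$.

\emph{Part (b): the source.} Put
\[
K=\Bigl\lceil\frac{\log(D\ell^3)}\gamma\Bigr\rceil,\qquad
\nu=\Bigl\lfloor\frac{\log\bigl(sA^{-M}(\log D)^{-3}\bigr)}{\log P}\Bigr\rfloor .
\]
For large $C$ we have $0\le\nu\le(1-\eta)K$. Let $\theta=1-\nu/(K+1)\ge\eta$ and $q=\lceil1/\eta\rceil$. Call an integer $i$ \emph{fresh} if $\lfloor\theta i\rfloor>\lfloor\theta(i-1)\rfloor$. This pattern has period $K+1$, with exactly $\nu$ non-fresh integers per period. Any $q$ consecutive integers include a fresh one.

Define random $M$-vectors $X_i$ for all integers $i$, using independent randomness for each draw. If $i$ is fresh, draw $X_i$ from $\pi$. Otherwise draw it from $\pi$ conditioned on $Q(X_i)=Q(X_{i-K})$. Since $i-K\equiv i+1\pmod{K+1}$, the sequence $i,i-K,\ldots$ reaches a fresh integer within $q-1$ steps. Hence the definition is sound, and each $X_i$ has law $\pi$. The vectors fall into independent chains, each with at most $q$ members spaced $K$ apart. Let $\bx=X_1X_2\cdots$.

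\emph{The competing encoder.} The reproduction is $Q(X_1)Q(X_2)\cdots$, and only its fresh vectors are encoded, by Lemma 6. The state holds
\begin{itemize}
\item the index modulo $K+1$ and the current incomplete vector;
\item the state of Lemma 6; and
\item the at most $\nu$ values of $Q$ that are due to be repeated among the next $K$ vectors.
\end{itemize}
The fresh vectors are recovered backwards from the final state, and the others forwards from the initial state.

To define an IL encoder on all inputs, add one absorbing state. At the first letter that violates the pattern, the encoder outputs its state and that letter in a fixed-length field followed by 0, and enters the absorbing state. There, each letter is output in a fixed-length field followed by 1. Reading backwards recovers these letters and the state that preceded them.

Since $K=O(\log D)$, the number of states is at most
\[
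(K+1)A^MZP^\nu+1\le(\log D)^3A^MP^\nu\le s .
\]
Also $\nu\log P\ge(\alpha-O(\delta))\log D$ and $(K+1)\gamma\le(1+O(\delta))\log D$. Together with \eqref{gap}, these give
\[
\theta\log P=\log P-\frac{\nu\log P}{K+1}\le(1-\alpha)\gamma+O(\delta M).
\]
So on every realization this encoder has ratio at most $(1-\alpha)\Rm+O(\delta)$.

\emph{Incremental codes.} Apply Lemma 5 with $\Delta=qKM$, since no chain crosses a gap of that length. Call $I$ long if it contains $j\ge K$ of the vectors $X_i$, and put $g(I)=\gamma\lfloor(j-K)/q\rfloor$. The first $K$ of these vectors lie in different chains and are independent. At least $\lfloor(j-K)/q\rfloor$ of the others are fresh, and a fresh vector is independent of all earlier ones. Thus a word fits on $I$ with probability at most $2^{-\gamma K-g(I)}$, as the lemma requires.

A phrase on an interval $I$ has length at most $(K+q+1)M+qMg(I)/\gamma$, where $g(I)=0$ if $I$ is not long. Sum over the phrases and multiply by $\gamma/M$. For the realization and the values of $n$ given by Lemma 5,
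\begin{align*}
n\Rm\log A&\le c(K+q+1)\gamma+O(c+n/\ell)\\
&\le(1+O(\delta))\,c\log D+O(n/\ell).
\end{align*}
The code spends at least $c\log D$ bits, which proves (b).
\end{IEEEproof}

Under the hypotheses of Theorem 2, therefore,
\[
\sup_{\bx}\,[\rho(\bx)-R_s(\bx)]=\Rm\frac{\log s}{\log D}+O(\delta).
\]
No incremental code lowers the leading term, whatever its delay or computing power. Part (b) also shows that the coefficient of $\log s$ in Theorem 1 cannot be reduced.

It remains to treat the condition $L=o(\log D)$ of Corollary 1. Let $B_L(\bx)$ be the least compression ratio of a prefix code for $L$-vectors. Such a code is a one-state encoder in the sense of \cite{Z}, so $\FSLD_1(\bx|L)\le B_L(\bx)$ when exact reproduction is required.

\begin{theorem}
There is a constant $C$ such that, for $L\ge C\sqrt{\log D}$, some $\bx$ forces every lossless incremental code to have compression ratio at least
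\[
B_L(\bx)+\Omega\bigl(\min\{1,L/\log D\}\bigr).
\]
\end{theorem}

\begin{IEEEproof}
Put $U=\min\{L,\lfloor\log D\rfloor\}$, $\beta=\log(D\ell^3)$, $\kappa=\lceil4\beta/U\rceil$ and $a=\lceil\beta/(\kappa+\frac12)\rceil$. Then $U/6\le a\le U/2$. Name two of the letters 0 and 1. A \emph{unit} is a word $uu0^{U-2a}$ with $u$ uniform on $\{0,1\}^a$, and its \emph{center} is the first position of the second $u$. Let each $L$-block of $\bx$ consist of $\lfloor L/U\rfloor$ units followed by zeros, all units being independent. There are at least $1/(2U)$ units per letter, and a prefix code spends at most $a+1$ bits per unit.

Apply Lemma 5 to the lossless criterion, with $\Delta=U$ and $q=1$. Call $I$ long if it contains $j>\kappa$ centers. It then contains a whole copy of $u$ from each of $j$ units, so a word fits on it with probability at most $2^{-ja}$. We may take
\[
g(I)=ja-\beta\ge(j-\kappa)a/2 .
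\]
By the lemma, and since $a$ is large, the number $k$ of centers in $x_1^n$ satisfies
\[
k\le\kappa c+\frac2a\sum g(I)\le\Bigl(\kappa+\frac14\Bigr)c+O\Bigl(\frac n{a\ell}\Bigr).
\]
Hence $c\log D\ge k\log D/(\kappa+\frac14)-O(n/\ell)$. Apart from the last term, the excess over the prefix code, per unit, is at least
\begin{multline*}
\frac{\log D}{\kappa+\frac14}-\frac\beta{\kappa+\frac12}-2\\
=\frac{\log D}{4(\kappa+\frac14)(\kappa+\frac12)}-\frac{3\log\ell}{\kappa+\frac12}-2 .
\end{multline*}
Here $\kappa$ is of order $(\log D)/U=O(\sqrt{\log D})$. So for large $C$ this expression is $\Omega(U^2/\log D)$. The excess per letter is then $\Omega(U/\log D)-O(1/\ell)=\Omega(U/\log D)$.
\end{IEEEproof}

By \eqref{add} with $s=A^L$, and since $\rho=O(1)$, LZ78(LRU) matches this bound up to a constant factor. The term $L/\log D$ in Corollary 1 thus cannot be removed for any incremental code.

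\begin{thebibliography}{99}
\bibitem{ZL} J. Ziv and A. Lempel, ``Compression of individual sequences via variable-rate coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 24, pp. 530--536, 1978.
\bibitem{M24} N. Merhav, ``Lossy compression of individual sequences revisited: Fundamental limits of finite-state encoders,'' arXiv:2401.01779, 2024.
\bibitem{Sh} P. C. Shields, ``Performance of LZ algorithms on individual sequences,'' \emph{IEEE Trans. Inf. Theory}, vol. 45, pp. 1283--1288, 1999.
\bibitem{Z} J. Ziv, ``A constrained-dictionary version of LZ78 asymptotically achieves the finite-state compressibility with a distortion measure,'' arXiv:1409.1323, 2014.
\bibitem{YK} E.-h. Yang and J. C. Kieffer, ``Simple universal lossy data compression schemes derived from the Lempel--Ziv algorithm,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, pp. 239--245, 1996.
\bibitem{M26} N. Merhav, ``Generalized forms of the Kraft inequality for finite-state encoders,'' arXiv:2601.16594, 2026.
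\bibitem{ZW} Z. Zhang and V. K. Wei, ``An on-line universal lossy data compression algorithm via continuous codebook refinement, Part I,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, pp. 803--821, 1996.
\bibitem{WM} T. Weissman and N. Merhav, ``On limited-delay lossy coding and filtering of individual sequences,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, pp. 721--733, 2002.
\bibitem{AB} T. van Aardenne-Ehrenfest and N. G. de Bruijn, ``Circuits and trees in oriented linear graphs,'' \emph{Simon Stevin}, vol. 28, pp. 203--217, 1951.
\bibitem{CT} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.
\bibitem{AAABN} N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder and J. Naor, ``The online set cover problem,'' \emph{SIAM J. Comput.}, vol. 39, pp. 361--370, 2009.
\bibitem{ST} D. D. Sleator and R. E. Tarjan, ``Amortized efficiency of list update and paging rules,'' \emph{Commun. ACM}, vol. 28, pp. 202--208, 1985.
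\bibitem{Se} G. Seroussi, ``On universal types,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, pp. 171--189, 2006.
\bibitem{Du} J. Duda, ``Asymmetric numeral systems: Entropy coding combining speed of Huffman coding with compression rate of arithmetic coding,'' arXiv:1311.2540, 2013.
\bibitem{Lo} L. Lov\'asz, ``On the ratio of optimal integral and fractional covers,'' \emph{Discrete Math.}, vol. 13, pp. 383--390, 1975.
\end{thebibliography}

\end{document}
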